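# The Subtour Relaxation of Maximum TSP in Mixed Graphs Has Asymptotic Integrality Ratio 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the subtour relaxation of the maximum asymmetric traveling salesman problem (Max-ATSP) on $n$ nodes. In a mixed graph, two opposite arcs either have the same weight or one of them has weight zero. For mixed graphs, we show that the integrality ratio is exactly $\frac34$ for every even $n\ge 6$. For odd $n\ge5$, it lies between $\frac34(1-\frac1n)$ and $\frac34$. The same bounds hold for arbitrary nonnegative weights at half-integral solutions. The rounding runs in polynomial time and uses an undirected $b$-matching problem whose blossom inequalities follow from the subtour constraints. The case in which both the weights and the fractional solution are unrestricted remains open.

*Key words:* Traveling Salesman Problem, integrality ratio, mixed graph, $b$-matching, blossom inequalities.

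## 1 Introduction

The standard linear program for traveling salesman problems is the subtour relaxation. How far its value can be from the optimum is known exactly for very few variants. In this paper, we determine this ratio for the maximization problem in networks with both one-way and two-way connections: exactly for an even number of nodes and asymptotically for an odd number.

Let $G=(V,E)$ be the complete loopless directed graph on $n\ge4$ nodes, with weights $w:E\to\mathbb Q_{\ge0}$. Max-ATSP asks for a Hamiltonian tour of maximum weight. We call $w$ *mixed* if for all nodes $u\ne v$,

$$w(u,v)=w(v,u)\qquad\text{or}\qquad \min\{w(u,v),w(v,u)\}=0 .$$

These are the weight functions of simple mixed graphs, completed by arcs of weight zero. They include all symmetric weight functions, all weighted digraphs without 2-cycles, and all weight functions with values zero and one. No triangle inequality is assumed.

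The *subtour relaxation* is

$$\begin{aligned}
&\text{Maximize } w(y):=\sum_{(u,v)\in E}w(u,v)\,y_{u,v}\text{ subject to}\\
&\sum_{u}y_{u,v}=\sum_{u}y_{v,u}=1\quad\text{for all }v\in V,\\
&\sum_{u\in S,\,v\notin S}y_{u,v}\ge1\quad\text{for all }\emptyset\ne S\subsetneq V,\\
&y\ge0 .
\end{aligned}\tag{1}$$

Its *integrality ratio* on a class of instances is the infimum of the optimum tour weight divided by the optimum of (1). A solution is *half-integral* if all its entries lie in $\{0,\frac12,1\}$.

A *path system* is a collection of node-disjoint directed paths. Every path system extends to a Hamiltonian tour of at least the same weight.

### 1.1 Previous Results

For general Max-ATSP, Kosaraju, Park, and Stein [9], Bläser [2], and Lewenstein and Sviridenko [10] achieve the approximation ratios $\frac{38}{63}$, $\frac8{13}$, and $\frac58$. Kaplan et al. [8] reach $\frac23$ by rounding a linear program that is weaker than (1). Paluch, Elbassioni, and van Zuylen [14] obtain $\frac23$ combinatorially, using half-edges. A preprint by Paluch [11] announces $\frac34$, while her later paper [13] gives $\frac7{10}$.

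More is known for two subclasses of mixed weights. For symmetric weights, Serdyukov [16] achieves $\frac34$ and Dudycz et al. [5] achieve $\frac45$. For weights zero and one, Bläser [3] achieves $\frac34$ by linear programming, and Paluch [12] achieves it with a matching and a cycle cover with half-edges. The papers [3] and [12] are the closest to ours. The method of [12] can be adapted to mixed weights, but its analysis compares with an optimum tour and does not bound the integrality ratio of (1).

Our starting point is the work of Bläser, Ram, and Sviridenko [4]. They add the blossom inequalities of the undirected 2-factor polytope to a directed relaxation, round while ignoring directions, and restore directions afterwards. This gives the ratio $\frac{31}{40}$ for metric Max-ATSP and $\frac34$ for directed cycle covers without 2-cycles.

### 1.2 Our Results

For even $n$ and mixed weights, we round every solution $y$ of (1) to a tour of weight at least $\frac34w(y)$. An example shows that no larger constant is possible for $n\ge5$, even if the blossom inequalities of [4] are added. For odd $n$, our guarantee is $\frac34(1-\frac1n)w(y)$. These results are stated in Theorem 7.

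The same guarantees hold for arbitrary nonnegative weights if both arcs of every 2-cycle in the support of $y$ have the value $\frac12$. This covers all half-integral solutions, and the constant is again best possible (Theorem 9).

As in [4], we round in an undirected graph. Our target, however, is a multigraph of degree three rather than a 2-factor. Earlier algorithms build such a graph by adding a matching to a cycle cover. We obtain it from $\frac32y$ in a single step, under capacities derived from $2y$. The difference $\frac12y$ is exactly the slack needed to deduce all blossom inequalities from (1).

We do not prove the bound $\frac34$ for arbitrary weights and arbitrary $y$.

## 2 The Rounding Technique

For a node set $S$ of an undirected graph, $\delta(S)$ denotes the set of edges with exactly one end in $S$. For a vector $z$ and a set $A$, let $z(A)=\sum_{a\in A}z(a)$.

Let $Q$ be a loopless undirected multigraph on $V$. We call its edges *links*. Every link $e$ has a rational *mass* $\mu(e)>0$, and we assume

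$$\mu(\delta(v))=2\ \text{ for all }v\in V,\qquad \mu(\delta(S))\ge2\ \text{ for all }\emptyset\ne S\subsetneq V.\tag{2}$$

A *grouping* partitions the links at each node into nonempty *groups* and gives each group a sign. Every link must lie in a positive group at one end and in a negative group at the other end. The *capacity* of a link $e$ is $c(e)=\lceil2\mu(e)\rceil$, and that of a group $\Gamma$ is $c(\Gamma)=\lceil2\mu(\Gamma)\rceil$.

**Lemma 1** *Let $n$ be even. For every grouping, we can in polynomial time write $\frac32\mu$ as a convex combination of nonnegative integer vectors $m$ such that*

1. *$m(\delta(v))=3$ for every node $v$,*
2. *$m(e)\le c(e)$ for every link $e$, and*
3. *$m(\Gamma)\le c(\Gamma)$ for every group $\Gamma$.*

PROOF. We use the following theorem of Edmonds [6], see also [15, Chapter 31]. Let $A$ be an undirected graph with nonnegative integer demands $b$ on its vertices. A *perfect $b$-matching* is a nonnegative integer edge vector with degree $b(p)$ at every vertex $p$. The convex hull of the perfect $b$-matchings consists of all $z\ge0$ with $z(\delta(p))=b(p)$ for all $p$ and

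$$z(\delta(U))\ge1\quad\text{for all vertex sets $U$ with $b(U)$ odd.}\tag{3}$$

Our graph $A$ has three kinds of vertices:

- for every node $v$, a *hub* $h_v$ with demand $\sum_{\Gamma\text{ at }v}c(\Gamma)-3$;
- for every group $\Gamma$, a vertex with demand $c(\Gamma)$;
- for every link $e=\{u,v\}$, two vertices $e_u$ and $e_v$, each with demand $c(e)$.

The capacities of the groups at a node sum to at least four, so every hub has positive demand.

The edges of $A$ and a vector $z$ on them are defined as follows. For every group $\Gamma$ at $v$, we join $h_v$ to $\Gamma$, and we join $\Gamma$ to $e_v$ for all $e\in\Gamma$. For every link $e=\{u,v\}$, we join $e_u$ to $e_v$. Set

$$\begin{aligned}
z(h_v\Gamma)&=c(\Gamma)-\tfrac32\mu(\Gamma)&&\ge\tfrac12\mu(\Gamma),\\
z(\Gamma e_v)&=\tfrac32\mu(e)&&\ge\tfrac12\mu(e),\\
z(e_ue_v)&=c(e)-\tfrac32\mu(e)&&\ge\tfrac12\mu(e).
\end{aligned}\tag{4}$$

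The degree equations hold at the group and link vertices by definition, and at the hubs by (2). It remains to verify (3). Let $b(U)$ be odd.

*Case 1: $U$ contains some but not all hubs.* Let $S=\{v:h_v\in U\}$. Every link $e=\{u,v\}$, lying in the groups $\Gamma$ at $u$ and $\Gamma'$ at $v$, defines the path

$$h_u,\ \Gamma,\ e_u,\ e_v,\ \Gamma',\ h_v .$$

Give this path the load $\frac12\mu(e)$. By (4), the total load on every edge of $A$ is at most its $z$-value. The path of every link in $\delta(S)$ contains an edge of $\delta(U)$. Hence $z(\delta(U))\ge\frac12\mu(\delta(S))\ge1$.

*Case 2: $U$ contains no hub.* The graph $A$ without its hubs is bipartite, because every link forms a path of length three from a positive to a negative group. Let $U_1$ and $U_2$ be the parts of $U$ in the two color classes. The edges inside $U$ have total $z$-value at most $\min\{b(U_1),b(U_2)\}$. Therefore

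$$z(\delta(U))\ge b(U)-2\min\{b(U_1),b(U_2)\}=|b(U_1)-b(U_2)|\ge1 ,$$

since $b(U)$ is odd.

*Case 3: $U$ contains all hubs.* The total demand is $2\sum_\Gamma c(\Gamma)+2\sum_ec(e)-3n$, which is even. So the complement of $U$ has odd demand, and Case 2 applies to it.

Thus $z$ is a convex combination of perfect $b$-matchings. Since linear functions can be optimized over this polytope in polynomial time, such a combination can also be found in polynomial time [7].

Let $z'$ be one of these $b$-matchings, and define $m(e)=c(e)-z'(e_ue_v)\le c(e)$ for $e=\{u,v\}$. This is the value of $z'$ on each of the two edges that join $e_u$ and $e_v$ to their groups, so $m(e)\ge0$. The degree equation at a group $\Gamma$ of $v$ gives $m(\Gamma)=c(\Gamma)-z'(h_v\Gamma)\le c(\Gamma)$. Summing over the groups at $v$ and using the degree equation at $h_v$ gives $m(\delta(v))=3$. Finally, the map $z'\mapsto m$ is affine and sends $z$ to $\frac32\mu$. □

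To pass from graphs of degree three to paths, we use the path coloring lemma. It was stated by Kosaraju, Park, and Stein [9] and proved by Bläser [2] and by Lewenstein and Sviridenko [10].

**Lemma 2** *Consider a directed multigraph without loops and without directed 2-cycles, in which every node has indegree at most two, outdegree at most two, and total degree at most three. Its arcs can be partitioned into two path systems in polynomial time.* □

Our graphs will contain 2-cycles, which we treat as follows. Call a loopless directed multigraph $H$ on $V$ *cubic* if

- every node has total degree three, indegree at most two, and outdegree at most two, and
- whenever $w(u,v)>0$ and $w(v,u)>0$, at most two arcs of $H$ join $u$ and $v$.

Consider a 2-cycle of $H$ on nodes $u,v$ whose arcs both have positive weight. Each of $u$ and $v$ has exactly one further arc, its *third arc*, and this arc has its other end outside $\{u,v\}$. Suppose that the third arc of $u$ enters $u$ and the third arc of $v$ leaves $v$. Then we replace $(v,u)$ by a second copy of $(u,v)$.

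These 2-cycles are node-disjoint, and no third arc lies on a 2-cycle. The replacements therefore do not interfere with each other, and they preserve the degree bounds. We call the result the *repaired graph* $H^\star$.

**Lemma 3** *If $H$ is cubic, then we can find in polynomial time a path system of weight at least $\frac12w(H^\star)$.*

PROOF. Delete all arcs of weight zero from $H^\star$. For every remaining 2-cycle on nodes $u,v$, either no arc enters the set $\{u,v\}$ or no arc leaves it. Remove the two arcs of each such 2-cycle and identify $u$ with $v$. Every node created in this way is a source or a sink of degree at most two. The resulting graph thus has no loops and no 2-cycles. By Lemma 2, we can color its arcs with two colors so that each color class is a path system.

Now undo the identifications. Consider a removed 2-cycle on $u,v$ such that no arc enters $\{u,v\}$; the other case is symmetric. If both third arcs are present, then they have different colors. Hence we can give $(u,v)$ and $(v,u)$ different colors so that no two arcs with the same tail have the same color. Both $u$ and $v$ have indegree one. The only cycle through either of them is the 2-cycle itself, which has both colors.

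Both color classes are therefore path systems. We return the heavier one. □

## 3 Maximum TSP in Mixed Graphs

In this section, $w$ is mixed and $y$ is a rational feasible solution of (1). Applying (1) to the set $\{u,v\}$ gives $y_{u,v}+y_{v,u}\le1$.

Call a pair $\{u,v\}$ *two-way* if $w(u,v)$, $w(v,u)$, $y_{u,v}$, and $y_{v,u}$ are all positive. A two-way pair is *major* if one of its arcs has a $y$-value greater than $\frac12$. This arc is its *main arc*. At most one main arc leaves any node, and at most one enters it.

We define the links and their grouping as follows.

- Every major pair $\{u,v\}$ becomes one link of mass $y_{u,v}+y_{v,u}$. At each end, this link forms a group by itself. We give these two groups opposite signs.
- Every other arc $(u,v)$ with $y_{u,v}>0$ becomes an *ordinary* link of mass $y_{u,v}$. At each node, the ordinary links leaving it form a positive group, the *out-group*. Those entering it form a negative group, the *in-group*. Empty groups are omitted.

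The constraints of (1) imply (2), and all capacities are at most two.

Given a vector $m$ from Lemma 1, we build a directed multigraph $H$. An ordinary link $e$ contributes $m(e)$ copies of its arc. A major pair $e$ contributes nothing if $m(e)=0$, its main arc if $m(e)=1$, and both of its arcs if $m(e)=2$.

**Lemma 4** *$H$ is cubic.*

PROOF. Every node $u$ has total degree three. If $u$ lies in a major pair $e$ with $m(e)=2$, then it has an entering and a leaving arc, so both degree bounds hold.

Otherwise, every arc leaving $u$ is a main arc or comes from the out-group of $u$. If no main arc leaves $u$, then the outdegree is at most two, because the out-group has capacity at most two. If a main arc leaves $u$, then the out-group has mass less than $\frac12$ and capacity at most one. Again the outdegree is at most two. The indegree is bounded in the same way.

Now let $w(u,v)$ and $w(v,u)$ be positive. If $\{u,v\}$ is major or not two-way, then at most one link joins $u$ and $v$, and it contributes at most two arcs. Otherwise, two ordinary links join them. Both have mass at most $\frac12$, so each contributes at most one arc. □

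**Lemma 5** *We can compute in polynomial time a path system of weight at least $\frac34w(y)$ if $n$ is even, and of weight at least $\frac34(1-\frac1n)w(y)$ if $n$ is odd.*

PROOF. Let $n$ be even, and draw $m$ at random from the convex combination of Lemma 1. Every link $e$ contributes $\frac32\mu(e)$ arcs in expectation. The two arcs of a major pair have the same weight, because $w$ is mixed. Hence $H$ has expected weight $\frac32w(y)$.

The repair only exchanges opposite arcs of positive, and thus equal, weight. So $w(H^\star)=w(H)$. We pick the vector $m$ in the combination that maximizes $w(H^\star)$ and apply Lemma 3.

Now let $n$ be odd. Choose a node $r$ with $\sum_vw(r,v)y_{r,v}\le w(y)/n$, and add a new node $r'$. Move the $y$-value of each arc $(r,v)$ to $(r',v)$, and give $(r,r')$ the value one. Give weight zero to all arcs that leave $r$ or are incident with $r'$. The new weights are mixed.

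The new vector satisfies the degree constraints. A cut that does not separate $r$ from $r'$ keeps its old value. A cut that separates them is crossed by the arc $(r,r')$ of value one, and by the degree constraints it carries the same value in both directions. So the new vector is feasible, and its weight is at least $(1-\frac1n)w(y)$.

We apply the even case and delete all arcs whose new weight is zero. The remaining paths lie in $G$. □

Next, we show that the constant $\frac34$ cannot be improved. The weights below come from a lifted cycle inequality for a cycle of length four, a known type of valid inequality for tours, see [1].

**Lemma 6** *For every $n\ge5$, there are a mixed weight function $w$ and a half-integral solution $y$ of (1) such that $w(y)=4$ and every tour has weight at most three. Moreover, $y$ satisfies the blossom inequalities of [4].*

PROOF. The nodes are $p,q,r,s$ and $t_1,\dots,t_{n-4}$. Let

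$$w(p,q)=w(q,r)=w(r,s)=w(s,p)=1,\qquad w(q,s)=w(s,q)=2 ,$$

and let all other weights be zero. Let $P$ be the undirected path $p,t_1,\dots,t_{n-4},r$. Set $y=\frac12$ on the six arcs above and on both directions of every edge of $P$, and $y=0$ elsewhere. The degree constraints hold, and $w(y)=4$.

The undirected vector $x_{\{u,v\}}=y_{u,v}+y_{v,u}$ is the average of two undirected Hamiltonian cycles. One is $P$ followed by $r,q,s,p$, and the other is $P$ followed by $r,s,q,p$. Thus $x$ lies in the 2-factor polytope and satisfies its blossom inequalities. It also has value at least two on every cut. Since $y$ carries the same value across a cut in both directions, $y$ is feasible for (1).

A tour contains at most one of $(q,s)$ and $(s,q)$. If it contains neither, then its weight is at most three, since it cannot contain the whole cycle $p,q,r,s$. If it contains $(q,s)$, then it contains neither $(q,r)$ nor $(r,s)$. It also misses one of $(p,q)$ and $(s,p)$, which would close a triangle. Its weight is again at most three. The case of $(s,q)$ is symmetric. □

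Since (1) can be solved in polynomial time, Lemmas 5 and 6 give our main result.

**Theorem 7** *For mixed weight functions on $n$ nodes, the integrality ratio of (1) equals $\frac34$ if $n\ge6$ is even. It lies between $\frac34(1-\frac1n)$ and $\frac34$ if $n\ge5$ is odd. A tour that attains the lower bound can be computed in polynomial time.* □

## 4 Maximum ATSP at Half-Integral Solutions

In this section, $w$ is only assumed to be nonnegative. A repair can now exchange a heavy arc for a light one. We show that these exchanges cancel in expectation on every pair whose arcs both have the value $\frac12$.

Call a two-way pair $\{u,v\}$ a *half pair* if $y_{u,v}=y_{v,u}=\frac12$.

**Lemma 8** *The conclusion of Lemma 5 holds whenever every two-way pair $\{u,v\}$ is a half pair or satisfies $w(u,v)=w(v,u)$.*

PROOF. The reduction for odd $n$ in Lemma 5 creates no two-way pair and leaves the surviving ones unchanged. We may therefore assume that $n$ is even.

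We extend the construction of Section 3. Every half pair becomes one link of mass one, which forms a group by itself at each end, with opposite signs. Draw $m$ at random from Lemma 1.

A node $u$ of a half pair lies in no major pair, because all its arcs have $y$-value at most $\frac12$. There are two possibilities for $u$.

(a) The node $u$ lies in exactly one half pair. Then its in-group and its out-group each have mass $\frac12$ and capacity one.

(b) The node $u$ lies in two half pairs. Then it has no other links.

In both cases, $m(\delta(u))=3$ forces $m(e)\in\{1,2\}$ for every half pair $e$ at $u$. Since $m(e)$ has expectation $\frac32$, each of these values has probability $\frac12$. If $m(e)=2$, then we put both arcs of $e$ into $H$. If $m(e)=1$, then we put in one of them, chosen by an independent fair coin.

The graph $H$ is still cubic. If a node lies in a half pair $e$ with $m(e)=2$, then this pair gives it an entering and a leaving arc. Any other node of a half pair is of type (a) and has one arc from its in-group and one from its out-group. The remaining nodes and pairs are covered by the proof of Lemma 4.

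Fix a half pair $e=\{u,v\}$. Let $I_u$ be the indicator of the event that $m(e)=2$ and the third arc of $u$ enters $u$. Define $I_v$ likewise. We claim that $\mathbb E[I_u]=\frac14$.

- In case (a), $I_u=1$ if and only if the out-group of $u$ contributes no arc. This group contributes at most one arc, and $\frac34$ arcs in expectation.
- In case (b), $m(e)=2$ if and only if the other half pair at $u$ contributes a single arc. This happens with probability $\frac12$, and that arc then enters $u$ with probability $\frac12$.

This proves the claim. In the same way, $\mathbb E[I_v]=\frac14$.

If $m(e)=1$, then the repair does not affect the pair. If $m(e)=2$, then $H^\star$ contains exactly $1+I_u-I_v$ copies of $(u,v)$. The expected number of copies of $(u,v)$ in $H^\star$ is therefore

$$\tfrac12\cdot\tfrac12+\tfrac12+\mathbb E[I_u]-\mathbb E[I_v]=\tfrac34=\tfrac32\,y_{u,v},$$

and the same holds for $(v,u)$.

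In every other two-way pair, both arcs have the same weight, so neither the choice of directions nor the repair changes the weight. The remaining links keep their arcs. Hence $\mathbb E[w(H^\star)]=\frac32w(y)$.

The contribution of each pair to $w(H^\star)$ depends on $m$ and on at most three coins. By trying every vector $m$ in the combination and fixing the coins by conditional expectations, we find a graph with $w(H^\star)\ge\frac32w(y)$ in polynomial time. Lemma 3 completes the proof. □

If $y$ is half-integral, then every two-way pair is a half pair, since $y_{u,v}+y_{v,u}\le1$. The solution in Lemma 6 is half-integral, too. This gives our second result.

**Theorem 9** *Let $w$ be any nonnegative weight function, and let $y$ be a rational solution of (1) in which both arcs of every 2-cycle of the support have the value $\frac12$. In particular, $y$ may be any half-integral solution. Then we can compute in polynomial time a tour of weight at least $\frac34w(y)$ if $n$ is even, and at least $\frac34(1-\frac1n)w(y)$ if $n$ is odd. For no $n\ge5$ is a factor greater than $\frac34$ possible, even for half-integral solutions.* □

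The only obstacle to a bound of $\frac34$ for all instances with $n$ even is thus a two-way pair whose arcs have different weights and which is not a half pair. We do not know whether such pairs can lower the integrality ratio.
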